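# Kernelization of matrix updates: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Warmuth, Kotłowski and Zhou characterized the linear learning algorithms that are kernelizable when the instances are vectors, asymmetric matrices or symmetric matrices. We prove their characterization in a few lines per case. We split the next instance into a combination of the training instances and a residual, and observe that a kernelizable algorithm sees only the length of the residual. This gives both the form of the weight matrix and a formula for its coefficients. The proof uses no orthogonal transformations and no orthonormal bases of the instance space, and it holds unchanged in Hilbert spaces.

*Keywords:* Kernelization, kernel matrix, rotational invariance, Representer Theorem.

## 1. Introduction

An algorithm that looks at its instances only through dot products can be run in any feature space whose dot products we can compute [BGV92]. Such an algorithm is called kernelizable. It is natural to ask which weights a kernelizable algorithm can have if it predicts linearly.

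Warmuth, Kotłowski and Zhou answered this question [WKZ14, Theorems 2.5, 2.9, 2.13, A.4 and A.8]. Let the columns of $X$ and $Y$ be the training vectors $x_t$ and $y_t$. For instances of the form $x$, $xy'$ and $xx'$, respectively, a linear algorithm is kernelizable iff its weights have the form

$$w=X\gamma,\qquad W=XCY',\qquad W=XCX'+cI,$$

with coefficients that are functions of the labels and the kernel matrices. The weights may depend on the data in an arbitrary, even discontinuous, way.

We give a simpler proof of this result in its full generality. Write the next instance as $x=Xa+z$, with $z$ orthogonal to the training vectors. Its dot products with the training vectors and with itself involve $z$ only through $\|z\|$. Therefore a term of the output that is linear in $z$ must vanish, and a term that is quadratic in $z$ must be $c\|z\|^2$. The rest of the output is a function of $a$, the labels and the kernel matrix, and we read the coefficients off this function.

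### Relationship to previous work

The vector case goes back to [WV05]. The proof for matrices in [WKZ14] has four stages:

1. Kernelizability is converted into invariance under orthogonal transformations.
2. An orthonormal basis of the data span is completed to a basis of the whole space, and reflections are used to eliminate entries of $W$ in this basis.
3. In the symmetric case, exchanges of basis vectors show that the remaining diagonal entries outside the span agree.
4. The expansions for a sample and a transformed sample are compared, to show that the coefficients depend only on the kernel matrices.

These stages are then repeated for separable Hilbert spaces.

We keep one idea from that proof, which is to change the sign of a direction orthogonal to the data. Stage 1 and the bases are not needed. Stages 2 to 4 all follow from the single computation (2.1) below. The saving comes from describing the next instance by $a$ and $\|z\|$. These coordinates have the same meaning for all samples with a given kernel matrix, so nothing has to be transported from one sample to another.

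The shortest earlier argument we know covers only vectors [VHS+21, Lemmas 1 and 3, Proposition 4]. It negates the whole orthogonal complement at once, but stages 1 and 4 remain separate steps. The same reflection, followed by a separation of even and odd terms, is applied to spherical tensors in $\mathbb R^3$ in [DBPC25]. Expansions in outer products and the identity are classical in three dimensions [Smi71]. For polynomial maps in any finite dimension, they are derived in [GTM+24, Corollary 1] from the classification of isotropic tensors. A general passage from polynomial to arbitrary maps is given in [WP64]. Our proof needs no invariant theory.

Our other ingredients also have precedents. Studying a tensor through its values on auxiliary vectors is an old device [Rob40]. The usual proof of the Representer Theorem [SHS01] applies the orthogonal splitting to the weight vector, whereas we apply it to the next instance. For vector outputs and an invertible kernel matrix, the direct computation of the coefficients is noted, for example, in [ZFHV26].

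### Outline of the paper

Section 2 contains the whole proof. Section 3 recovers the formulation by rotational invariance and the Representer Theorems. Section 4 gives two applications, and Section 5 concludes. The appendix covers Hilbert spaces.

## 2. Kernelization via the residual of the next instance

We use the setting of [WKZ14], where a prime denotes transposition. An instance is a vector $x\in\mathbb R^n$, an outer product $xy'$ with $y\in\mathbb R^m$, or a symmetric outer product $xx'$. Outer products are specified by their factors [WKZ14, footnote 7]. A *learning algorithm* maps a sequence $\mathcal S$ of $T$ labeled instances, together with an unlabeled next instance, to an output.

Let $X$ have the columns $x_1,\dots,x_T$ from $\mathcal S$. The *kernel matrix* is $K=X'X$, and the *augmented kernel matrix* for the next instance is

$$\begin{pmatrix}K&X'x\\ x'X&x'x\end{pmatrix}.$$

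In the asymmetric case the right factors give a second kernel matrix $L=Y'Y$ and a second augmented kernel matrix.

**Definition 2.1.** *An algorithm is* kernelizable *if its output is a function of the labels and the augmented kernel matrix (both matrices in the asymmetric case).*

**Definition 2.2.** *An algorithm is* linear *if its output in the three cases is*

$$w'x,\qquad \operatorname{tr}(W'xy')=x'Wy,\qquad \operatorname{tr}(W'xx')=x'Wx,$$

*where $w$ or $W$ is an arbitrary function of $\mathcal S$, and $W$ is symmetric in the third case.*

We call a quantity *kernel-determined* if it is a function of the labels and $K$ (and $L$ in the asymmetric case). The labels are left implicit in the theorems of [WKZ14]. They must be included, as the example $w=\sum_t\ell_tx_t$ with real labels $\ell_t$ shows.

Let $K^+$ be the pseudoinverse of $K$, obtained by inverting its nonzero eigenvalues. It is symmetric, and $KK^+$ is the identity on the range of $K$. Since $\|Xa\|^2=a'Ka$, the matrices $X$ and $K$ have the same null space and the same rank.

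**Lemma 2.3.**

(a) *Every $x$ can be written as $Xa+z$ with $a=K^+X'x$ and $X'z=0$.*

(b) *For any $a\in\mathbb R^T$ and any $z$ with $X'z=0$, the augmented kernel matrix for $x=Xa+z$ depends only on $K$, $a$ and $\|z\|$.*

*Proof.* (a) The vector $X'x$ is orthogonal to the common null space of $X$ and $K$, so it lies in the range of $K$. Hence $X'(x-Xa)=X'x-KK^+X'x=0$.

(b) The entries outside the block $K$ are

$$X'x=Ka,\qquad x'x=a'Ka+\|z\|^2. \tag{2.1}$$

This proves the lemma. □

From now on, $z$ always denotes a vector with $X'z=0$.

### Vector instances:

**Theorem 2.4.** *A linear algorithm for vector instances is kernelizable iff $w=X\gamma$ for every $\mathcal S$, with a kernel-determined $\gamma\in\mathbb R^T$.*

*Proof.* If $w$ has this form, then the output $\gamma'(X'x)$ is a function of the labels and the augmented kernel matrix.

Conversely, let the algorithm be kernelizable. By Lemma 2.3(b), its output $w'Xa+w'z$ on $x=Xa+z$ depends only on the labels, $K$, $a$ and $\|z\|$. Replacing $z$ by $-z$ gives $w'z=0$. So the output is $(X'w)'a$, and since $a$ is arbitrary, $X'w$ is kernel-determined. Substituting $a=K^+X'x$ for an arbitrary $x$ gives $w=X\gamma$ with $\gamma=K^+(X'w)$. □

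### Asymmetric matrix instances:

**Theorem 2.5.** *A linear algorithm for instances $xy'$ is kernelizable iff $W=XCY'$ for every $\mathcal S$, with a kernel-determined $C\in\mathbb R^{T\times T}$.*

*Proof.* If $W$ has this form, then the output $(X'x)'C(Y'y)$ is a function of the labels and the augmented kernel matrices.

Conversely, let the algorithm be kernelizable, and let $x=Xa+z$ and $y=Yb+v$ with $Y'v=0$. By Lemma 2.3(b), the output $x'Wy$ depends only on the labels, $K$, $L$, $a$, $b$, $\|z\|$ and $\|v\|$. Replacing $z$ by $-z$ gives $z'Wy=0$ for all $y$. Replacing $v$ by $-v$ gives $x'Wv=0$ for all $x$. Hence

$$x'Wy=a'Mb,\qquad\text{where } M=X'WY.$$

Since $a$ and $b$ are arbitrary, $M$ is kernel-determined. Substituting $a=K^+X'x$ and $b=L^+Y'y$ for arbitrary $x,y$ gives $W=XCY'$ with $C=K^+ML^+$. □

Note that $M_{ij}$ is simply the output of the algorithm on the next instance $x_iy_j'$.

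### Symmetric matrix instances:

Here we also use the fact that a symmetric matrix $B$ is determined by its quadratic form:

$$4\,p'Bq=(p+q)'B(p+q)-(p-q)'B(p-q). \tag{2.2}$$

**Theorem 2.6.** *A linear algorithm for instances $xx'$ is kernelizable iff $W=XCX'+cI$ for every $\mathcal S$, with a kernel-determined symmetric $C\in\mathbb R^{T\times T}$ and a kernel-determined $c\in\mathbb R$.*

*Proof.* If $W$ has this form, then the output $(X'x)'C(X'x)+c\,x'x$ is a function of the labels and the augmented kernel matrix.

Conversely, let the algorithm be kernelizable. Let $c=z'Wz$ for a unit vector $z$ with $X'z=0$. If there is no such vector, that is, if $\operatorname{rank}K=n$, let $c=0$. By Lemma 2.3(b) with $a=0$, the number $c$ is independent of the choice of $z$ and is kernel-determined.

Put $W_0=W-cI$ and $M=X'W_0X$. By scaling, $z'W_0z=0$ whenever $X'z=0$. So for $x=Xa+z$,

$$x'Wx-c\,x'x\;=\;a'Ma+2\,z'W_0Xa.$$

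By Lemma 2.3(b), the left side depends only on the labels, $K$, $a$ and $\|z\|$. Replacing $z$ by $-z$ shows that the last term is zero. Hence $x'W_0x=a'Ma$, and $M$ is kernel-determined by (2.2). Substituting $a=K^+X'x$ for an arbitrary $x$ and using (2.2) again gives $W_0=XCX'$, with the symmetric matrix $C=K^+MK^+$. □

This also explains why the identity appears only in the symmetric case. It is the only case in which the same residual enters the output twice, so that a term containing it can survive the change of sign.

## 3. Rotational invariance and Representer Theorems

The characterization is now proved. For completeness we derive the other forms it takes in [WKZ14]. They rest on a standard fact, which we include with its classical proof by reflections.

**Lemma 3.1.** *Two lists of vectors $p_1,\dots,p_k$ and $q_1,\dots,q_k$ have the same kernel matrix iff there is an orthogonal $U$ with $Up_i=q_i$ for all $i$.*

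*Proof.* Orthogonal maps preserve dot products. For the converse, let $j$ be the first index with $d=p_j-q_j\ne0$. Equality of the dot products gives $d'p_i=0$ for $i<j$, and $2d'p_j=d'd$. So the reflection $I-2dd'/d'd$ fixes $p_1,\dots,p_{j-1}$ and sends $p_j$ to $q_j$. Apply it to the first list and repeat. After at most $k$ steps the lists agree. □

Apply the lemma to $x_1,\dots,x_T,x$, and separately to $y_1,\dots,y_T,y$ in the asymmetric case. This gives:

**Corollary 3.2.** *An algorithm is kernelizable iff, for all orthogonal $U$ and $V$, its output is unchanged when all instances are transformed by $x\mapsto Ux$ (and $y\mapsto Vy$).*

Write $U\mathcal SV'$ for the transformed sequence.

**Theorem 3.3** ([WKZ14, Theorems 3.1 and 3.2]). *Suppose that $F(\cdot,\mathcal S)$ has a unique minimizer $W^*(\mathcal S)$ for every $\mathcal S$, and that $F(UWV',U\mathcal SV')=F(W,\mathcal S)$ for all $W$, $\mathcal S$ and orthogonal $U,V$. Then $W^*$ has the form in Theorem 2.5. For symmetric instances and symmetric $W$, with the invariance required only for $V=U$, it has the form in Theorem 2.6.*

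*Proof.* Uniqueness gives $W^*(U\mathcal SV')=UW^*(\mathcal S)V'$. Therefore $(Ux)'W^*(U\mathcal SV')(Vy)=x'W^*(\mathcal S)y$. By Corollary 3.2, the linear algorithm with weights $W^*$ is kernelizable, and Theorem 2.5 applies. In the symmetric case take $V=U$ and $y=x$, and apply Theorem 2.6. □

## 4. Example applications

### Instances of higher rank:

As remarked in [WKZ14], the characterization extends to instances $\sum_{i=1}^s x^i(y^i)'$. Let $X$ and $Y$ hold all $sT$ left and right factors from $\mathcal S$, and augment the kernel matrices by all factors of the next instance. The output of a linear algorithm is $\sum_i (x^i)'Wy^i$.

The "if" part of Theorem 2.5 holds term by term. For the "only if" part, restrict the algorithm to next instances whose factors are zero for $i>1$. The proof then applies as written, because it never uses that $X$ has one column per label. The same reasoning extends Theorem 2.6 to instances $\sum_i\pm x^i(x^i)'$, with the signs treated as side information like the labels.

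### Multiplicative updates:

Our proof also computes the coefficients. Let $T<n$, and consider the weights used in online PCA,

$$W=\exp(\eta XX')/Z,\qquad Z=\operatorname{tr}\exp(\eta XX').$$

This update was kernelized in [KW07], and its kernelizability also follows from Corollary 3.2. If $X'z=0$, then $Wz=z/Z$, so $c=1/Z$. From $X'(XX')^kX=K^{k+1}$ we get $M=K(\exp(\eta K)-I_T)/Z$. Finally, $\operatorname{tr}((XX')^k)=\operatorname{tr}(K^k)$ for $k\ge1$. Therefore

$$C=\frac{K^+(\exp(\eta K)-I_T)}{Z},\qquad Z=n-T+\operatorname{tr}\exp(\eta K).$$

## 5. Conclusion

The characterization of kernelizable linear algorithms follows from one observation: the augmented kernel matrix records the residual of the next instance only through its length. Rotational invariance is a convenient way to verify kernelizability, but the characterization does not need it.

Like the original theorem, our argument makes no claim about regularity of the coefficients, and $K^+$ is discontinuous where the rank of $K$ changes. We have not addressed the two open problems of [WKZ14], on non-unique minimizers and on weights that depend on the next instance.

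## A. Instances over Hilbert spaces

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, not necessarily separable. As in [WKZ14], the tensor $x\otimes y$ acts as the operator $\tilde y\mapsto\langle y,\tilde y\rangle x$, and the kernel matrices consist of inner products. Definition 2.1 is unchanged.

A linear algorithm computes a linear operator $W:\mathcal Y\to\mathcal X$ from $\mathcal S$ and outputs $\langle x,Wy\rangle$. This includes weights $W\in\mathcal X\otimes\mathcal Y$, for which the output equals $\langle W,x\otimes y\rangle$. In the symmetric case $\mathcal Y=\mathcal X$, $y=x$, and $W$ is self-adjoint.

**Theorem A.1.** *A linear algorithm for instances $x\otimes y$ is kernelizable iff, for every $\mathcal S$,*

$$W=\sum_{i,j=1}^T C_{ij}\,x_i\otimes y_j$$

*with a kernel-determined $C$. A linear algorithm for instances $x\otimes x$ is kernelizable iff, for every $\mathcal S$,*

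$$W=\sum_{i,j=1}^T C_{ij}\,x_i\otimes x_j+cI$$

*with a kernel-determined symmetric $C$ and a kernel-determined real $c$.*

*Proof.* Read the notation of Section 2 as

$$p'q=\langle p,q\rangle,\qquad Xa=\sum_t a_tx_t,\qquad X'x=\big(\langle x_t,x\rangle\big)_{t=1}^T,\qquad n=\dim\mathcal X,$$

and likewise for $Y$. The two expansions above are then $XCY'$ and $XCX'+cI$.

The objects $K$, $L$, $M$ and $C$ are still $T\times T$ matrices, and $\langle Xa,x\rangle=a'(X'x)$. This is all that the proof of Lemma 2.3 uses. Besides that lemma, the proofs of Theorems 2.5 and 2.6 use three facts:

- An operator is determined by the values $\langle x,Wy\rangle$. This holds because only the zero vector is orthogonal to all of $\mathcal X$.
- Identity (2.2) holds. For a self-adjoint operator it follows by expanding the right side.
- A unit vector $z$ with $X'z=0$ exists iff $\operatorname{rank}K<n$. This follows from Lemma 2.3(a), since the $x_t$ span a space of dimension $\operatorname{rank}K$.

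Hence both proofs apply word for word. □

Theorem 2.4, Lemma 3.1 and Corollary 3.2 carry over under the same reading. For complex spaces, read the prime as conjugate transposition and "symmetric" as "Hermitian". The cross term in Theorem 2.6 becomes $2\operatorname{Re}(z'W_0Xa)$, and (2.2) is replaced by the complex polarization identity.
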